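# The Price of Label Noise for Highest-Density Conformal Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Einbinder et al. (2024) showed that conformal sets calibrated on dispersively noised labels cover the clean label, provided that the clean distribution is symmetric and unimodal or that the noise preserves the ranking of the labels. We determine how much of this guarantee survives without those provisos, for sets made of the most likely noisy labels. The unmodified sets can fail completely: under Gaussian noise, a 99% oracle set can be disjoint from the support of the clean label. If the density threshold is lowered by a factor $e^{-\gamma}$, however, the clean miscoverage is at most $2\alpha+e^{-\gamma}$, for every positive definite noise and in every dimension. We prove matching lower bounds. For i.i.d. additive noise in growing dimension, the worst-case miscoverage at a vanishing nominal level tends to exactly $e^{-\gamma}$ if the noise is positive definite, and to $1$ otherwise. For Gaussian noise in fixed dimension $d$ and $\gamma\le1$, clean miscoverage $m$ requires a nominal level of order $m(\gamma/\log(1/m))^{d/2}$, and this order suffices. For positive definite confusion matrices we find the exact worst case at every $\alpha$ and $\gamma$.

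## 1 Introduction

The labels available for calibrating a predictor are often noisy measurements of the quantity of interest. Conformal prediction (Vovk et al., 2005) then guarantees coverage of the next measurement, whereas the user wants coverage of the truth. Einbinder et al. (2024) argued that the first guarantee usually implies the second: noise spreads the labels out, so the calibrated sets grow. They proved this in regression when the clean label is symmetric and unimodal given the features. They also proved it in classification when the noise flattens the class probabilities without reordering them and the set contains the most likely noisy labels. Both results assume something about the clean distribution, which is never observed.

We ask what remains true when only the noise is restricted. We study highest-density sets, which are the sets used in the classification result above and the standard choice for multimodal or multivariate responses (Lei et al., 2013; Izbicki et al., 2022). There are two simple ways to make them more conservative: tighten the nominal level, or lower the density threshold by a fixed factor. We show that the first can fail at every level, even for Gaussian noise on the line. For i.i.d. additive noise, the second works in all dimensions if and only if the noise is positive definite. In that case, clean miscoverage $m$ costs a factor $1/m$ in the threshold, and no smaller factor suffices.

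## 2 Highest-Density Sets Under Label Noise

### 2.1 Problem Setup

The label space is $\mathbb R^d$ or a finite set, and $|\cdot|$ denotes Lebesgue or counting measure. Given $X=x$, the clean label $Y$ has density $f(\cdot\mid x)$ and the noisy label $\tilde Y$ has density $u(\cdot\mid x)$. In regression, $\tilde Y=Y+Z$, where, given $X$, the noise $Z$ is independent of $Y$ and has a density and a characteristic function $\varphi$. In classification, $\tilde Y$ is drawn from row $Y$ of a confusion matrix.

We call the noise **positive definite** if $\varphi$ is real and nonnegative, or if the confusion matrix is symmetric and positive semidefinite. Examples include Gaussian noise, independent Laplace, logistic or Student coordinates, random flips, and independent bit flips of rate at most $1/2$.

**Recipe 1 (Highest-density sets with a margin).** Fix $\alpha\in(0,1)$ and a margin $\gamma\ge0$.

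1. Observe i.i.d. calibration pairs $(X_i,\tilde Y_i)$, $i\le n$, and put $r=\lfloor\alpha(n+1)\rfloor$.
2. Let $\hat t$ be the $r$-th smallest of the values $u(\tilde Y_i\mid X_i)$, with $\hat t=0$ if $r=0$.
3. Output $\widehat C_\gamma(x)=\{y:u(y\mid x)\ge e^{-\gamma}\hat t\}$.

For $\gamma=0$ this is the procedure of Einbinder et al. with the oracle HPS score. An independent test point $(X,Y,\tilde Y)$ satisfies $\mathbb P(\tilde Y\notin\widehat C_0(X))\le\alpha$ by exchangeability. We study the *clean miscoverage* $\mathbb P(Y\notin\widehat C_\gamma(X))$.

Our lower bounds need no features. For a given noise, we state them in terms of

$$M(\alpha,\gamma)=\sup\Big\{\mathbb P\big(u(Y)<e^{-\gamma}t\big)\;:\;\mathbb P\big(u(\tilde Y)<t\big)\le\alpha\Big\},$$

where the supremum is over clean densities $f$ and thresholds $t>0$. They transfer to finite samples and to fitted models as follows.

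**Lemma 1.** *Suppose $\mathbb P(u(\tilde Y)<t)\le a$ and $\mathbb P(u(Y)<e^{-\gamma}t)\ge m$. Then Recipe 1 has clean miscoverage at least $m\,\mathbb P(\mathrm{Bin}(n,a)<r)$. This is at least $m(1-2a/\alpha)$ whenever $r\ge1$, and it tends to $m$ as $n\to\infty$ if $a<\alpha$. The same bound holds if the recipe is run with margin $\gamma-2\eta$ and any model $\hat u$ satisfying $e^{-\eta}u\le\hat u\le e^\eta u$.*

### 2.2 A First Example

Let $Z$ be uniform on $[-1,1]$. Let $Y$ be uniform on $N$ intervals of half-width $\rho$, with centers spaced $1+3\rho$ apart. A point of the clean support is within distance $1$ of only its own interval, so $u=1/(2N)$ there. Between two consecutive centers, a stretch of length $1-5\rho$ is within distance $1$ of every point of both intervals, so $u\ge1/N$ there.

With $N=200$ and $\rho=0.001$, the set $\{u\ge1/N\}$ therefore covers $\tilde Y$ with probability above 99% and never covers $Y$. The noise is symmetric and increases the variance, but it reverses the ranking of the labels.

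### 2.3 Theoretical Analysis

#### 2.3.1 General Analysis

Positive definite noise can also reorder the labels, but only to a limited extent. Put $s=e^{-\gamma}(1-\alpha)$ and

$$m^*(\alpha,\gamma)=\min\Big\{1,\ \alpha+\tfrac s2+\sqrt{\alpha s+\tfrac{s^2}4}\Big\}.$$

**Theorem 1.** *Suppose the noise is positive definite for every $x$; it may otherwise vary with $x$. Let $t(x)\ge0$ be any threshold, possibly depending on the calibration data, with $\mathbb P(u(\tilde Y\mid X)<t(X))\le\alpha$. Then*

$$\mathbb P\big(u(Y\mid X)<e^{-\gamma}t(X)\big)\le m^*(\alpha,\gamma)\le2\alpha+e^{-\gamma}.$$

For example, calibrating at 95% and dividing the threshold by 40 gives 90% clean coverage. The user needs to know neither the law of the noise nor its magnitude. Since $t$ may depend on $x$, the theorem also applies to the APS and HPD scores (Romano et al., 2020; Izbicki et al., 2022). For a fitted model, only underestimation at the clean labels matters.

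**Corollary 1.** *Under positive definite noise, run Recipe 1 with any pre-trained conditional density $\hat u$ in place of $u$. For every $\eta\ge0$, the clean miscoverage is at most*

$$2\alpha+e^{\eta-\gamma}+\mathbb P\big(u(Y\mid X)>e^\eta\hat u(Y\mid X)\big).$$

The remaining results show that the hypothesis and the bound of Theorem 1 are both sharp. All proofs are in Appendix A.

#### 2.3.2 Regression

We begin with high-dimensional responses, such as depth maps with independent pixel noise.

**Theorem 2.** *Let the $d$ coordinates of $Z$ be i.i.d. from a fixed density with characteristic function $\varphi$, and write $M_d$ for $M$.*

*(a) Suppose $\varphi\ge0$. For every $\gamma\ge0$ and $m<e^{-\gamma}$ there is $c>0$ such that $M_d(e^{-cd},\gamma)\ge m$ for all large $d$. Consequently, if $\alpha_d\to0$ and $\log(1/\alpha_d)=o(d)$, then*

$$\lim_{d\to\infty}M_d(\alpha_d,\gamma)=e^{-\gamma}.$$

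*(b) Otherwise, there is $c>0$ such that $M_d(e^{-cd},cd)\ge1-e^{-cd}$ for all large $d$.*

In case (a), the critical margin for clean miscoverage $m$ is exactly $\log(1/m)$. Any larger margin works in all dimensions at a suitable nominal level, and any smaller margin fails at every fixed level. Case (b) includes uniform noise and every asymmetric noise. There, even a margin that grows linearly with the dimension can fail.

These failures do not depend on having an oracle. Take Gaussian noise, a fixed nominal level, $r\ge1$ and no margin. By Lemma 1, in high dimension there is a clean law for which *every* model accurate to within a factor of 2 has clean miscoverage at least 24%.

In fixed dimension, a small margin can be compensated by a stricter nominal level. For Gaussian noise we determine the exchange rate.

**Theorem 3.** *Let $Z$ be centered, nondegenerate Gaussian noise on $\mathbb R^d$. There are constants $c_d,C_d,m_d>0$, depending only on $d$, such that the following holds for all $m\in(0,m_d]$ and $\gamma\in(0,1]$. Put*

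$$a=m\Big(\frac{\gamma}{\log(1/m)}\Big)^{d/2}.$$

*(a) If $\alpha\le c_da$, then Recipe 1 has clean miscoverage at most $m$, for every distribution and every $n$. The noise covariance may depend on $x$.*

*(b) $M(C_da,\gamma)\ge m$.*

Thus even on the line, with a constant margin, the clean miscoverage can be of order $\alpha\sqrt{\log(1/\alpha)}$. With no margin, the failure is total.

**Theorem 4.** *Let $d=1$. Suppose $|\varphi|$ is positive and non-increasing on $[0,\infty)$ and decays faster than every power. For every $\alpha\in(0,1)$ there are a smooth, compactly supported density $f$ and a threshold $t$ such that*

$$\mathbb P\big(u(\tilde Y)\ge t\big)\ge1-\alpha\qquad\text{and}\qquad\{u\ge t\}\cap\operatorname{supp}f=\emptyset.$$

The hypothesis holds for Gaussian, Cauchy and Gumbel noise at any scale; for the last, $|\varphi(\xi)|^2=\pi\xi/\sinh(\pi\xi)$. These are the three additive noise laws that gave conservative intervals in the synthetic experiments of Einbinder et al.

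#### 2.3.3 Classification

Once rank preservation is dropped, the bound of Theorem 1 is exact at every level and margin.

**Proposition 1.** *For all $\alpha\in(0,1)$ and $\gamma\ge0$, the supremum of $M(\alpha,\gamma)$ over positive definite confusion matrices of all sizes equals $m^*(\alpha,\gamma)$.*

The term $e^{-\gamma}$ is already forced by the vector-flip model of Einbinder et al., when the goal is to cover the whole label vector.

**Proposition 2.** *Let each bit of $Y\in\{0,1\}^d$ be flipped independently with a fixed probability $\epsilon\in(0,1/2)$. For all $\alpha\in(0,1)$ and $\gamma\ge0$,*

$$e^{-\gamma}\le\lim_{d\to\infty}M_d(\alpha,\gamma)\le e^{-\gamma}+2\alpha.$$

**Table 1.** Worst-case clean miscoverage $m$.

| Noise | Regime | Worst case | Result |
|---|---|---|---|
| i.i.d. additive, $\varphi\ge0$ | $d\to\infty$, then $\alpha\to0$ | $m=e^{-\gamma}$ | Theorem 2(a) |
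| Any other i.i.d. additive | $d\to\infty$ | $m=1$ | Theorem 2(b) |
| Gaussian | fixed $d$, $0<\gamma\le1$, small $m$ | $\alpha\asymp m(\gamma/\log\frac1m)^{d/2}$ | Theorem 3 |
| Gaussian, Cauchy, Gumbel | $d=1$, $\gamma=0$ | $m=1$ | Theorem 4 |
| Positive definite matrices | all $\alpha,\gamma$ | $m=m^*(\alpha,\gamma)$ | Proposition 1 |
| Independent bit flips | $d\to\infty$, then $\alpha\to0$ | $m=e^{-\gamma}$ | Proposition 2 |

### 2.4 Disclaimer: Scope of the Lower Bounds

Our lower bounds concern sets obtained by thresholding the noisy density or an approximation of it. They do not apply to procedures that use a known noise law to deconvolve or reshape the set. They also do not contradict the propositions of Einbinder et al., because our examples violate unimodality and rank preservation.

The examples are worst cases. The one in Theorem 4 relies on very small oscillations of $u$, whereas those in Theorems 2 and 3 tolerate model error. The matrices in Proposition 1 change most labels. This is unavoidable when $m\gg\alpha$: if every label is kept with probability at least $1-\epsilon$, the clean miscoverage is at most $\alpha/(1-\epsilon)$.

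## 3 Discussion

### 3.1 Related Work

The closest work is Einbinder et al. (2024). Their impossibility results use an adversarial score or contractive noise, and they observe undercoverage of intervals in a bimodal simulation. Our examples use the oracle score and dispersive noise, and come with matching upper bounds. The total-variation bounds of Barber et al. (2023) are uninformative when the clean and noisy laws are nearly singular, as is common in high dimension.

In classification, Sesia et al. (2023) and Clarkson et al. (2024) prove conservativeness under dominance conditions on the scores given the clean label. They and Penso et al. (2025) also correct the threshold using a known or estimated noise model. Leclerc and Seiler (2026) treat binary feature-dependent flips, which preserve the ranking. In regression, Cohen et al. (2025) estimate the clean threshold by deconvolution, and Zheng et al. (2026) cover a latent variable given a specified forward model. Theorem 1 needs no condition on the clean law and no specified noise model, but it does need an accurate noisy density.

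For intervals, Guille-Escuret and Ndiaye (2024) show that symmetric noise inflates miscoverage by at most a constant factor. Theorems 2–4 show that highest-density sets admit no such factor. The proof of Theorem 3(a) shares with that paper, and with Zheng et al., the idea that missing the clean label forces some probability of missing the noisy one.

Several of our tools are classical. The inequality $\|Tg\|^2\le\langle g,Tg\rangle$ is firm nonexpansiveness, and the densities in Theorem 2 are Riesz products. The Gaussian identity in Appendix A.3 underlies Tweedie's formula (Efron, 2011). The partition into cubes used there is a standard device in kernel regression (Devroye and Wagner, 1980).

### 3.2 Future Research Direction

For Gaussian noise at fixed $\alpha$, we have located the high-dimensional worst case only between $e^{-\gamma}$ and $m^*(\alpha,\gamma)$. Its exact value is open, as is the growth in $d$ of the constants in Theorem 3. It would also be useful to find an analogue of the margin for other losses, such as the false negative rate.

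## Appendix A. Mathematical Proofs

### A.1 General Analysis

**Proof of Lemma 1.** If fewer than $r$ calibration labels have $u(\tilde Y_i)<t$, then the threshold computed from $\hat u$ satisfies $\hat t\ge e^{-\eta}t$. On this event, $u(Y)<e^{-\gamma}t$ implies $\hat u(Y)<e^{2\eta-\gamma}\hat t$, so $Y$ is missed. The event is independent of $Y$ and has probability at least $\mathbb P(\mathrm{Bin}(n,a)<r)$. The oracle case is $\eta=0$. The remaining claims follow from Markov's inequality with $r\ge\alpha(n+1)/2$, and from the law of large numbers. ∎

**Lemma A.1.** *Under positive definite noise, for measurable sets $B,C$ with $|C|<\infty$,*

$$\mathbb P(Y\in B,\ \tilde Y\in C)^2\le|C|\;\mathbb E\big[u(Y)\mathbf 1\{Y\in B\}\big].$$

*Proof.* Let $T$ be the linear operator that takes a clean density to its noisy density. It preserves nonnegativity. On $L^2$ it is self-adjoint with spectrum in $[0,1]$; in the additive case this is Plancherel's theorem. Put $g=\min(f,L)\mathbf 1_B\in L^2$. Since $Tg\le Tf=u$,

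$$\Big(\int_CTg\Big)^2\le|C|\,\|Tg\|_2^2\le|C|\,\langle g,Tg\rangle\le|C|\int_Bfu.$$

Let $L\to\infty$ and use monotone convergence. ∎

**Proof of Theorem 1.** Condition on $X$ and the calibration data. Put $B=\{u<e^{-\gamma}t\}$ and $C=\{u\ge t\}$. Let $m_0$ and $a_0$ be the conditional probabilities of $Y\in B$ and $\tilde Y\notin C$. If $t>0$, then $|C|\le(1-a_0)/t$, and Lemma A.1 gives

$$m_0-a_0\le\mathbb P(Y\in B,\tilde Y\in C)\le\sqrt{e^{-\gamma}(1-a_0)m_0}.$$

This also holds if $t=0$, since then $B$ is empty. Put $m=\mathbb Em_0$ and $a=\mathbb Ea_0\le\alpha$. By Cauchy–Schwarz, $m-a\le\sqrt{e^{-\gamma}(1-a)m}$.

We may assume $m>\alpha$. The map $a\mapsto(m-a)^2/(1-a)$ is non-increasing on $[0,m)$, so $(m-\alpha)^2\le sm$. Solving this quadratic inequality gives $m\le m^*$. Finally, $\sqrt{\alpha s+s^2/4}\le\alpha+s/2$ gives $m^*\le2\alpha+s$. ∎

**Proof of Corollary 1.** Repeat the argument with $B=\{\hat u<e^{-\gamma}\hat t,\ u\le e^\eta\hat u\}$ and $C=\{\hat u\ge\hat t\}$. Here $|C|\le1/\hat t$, and $u\le e^{\eta-\gamma}\hat t$ on $B$. Hence $m'=\mathbb P(Y\in B)$ satisfies $(m'-\alpha)_+^2\le e^{\eta-\gamma}m'$, so $m'\le2\alpha+e^{\eta-\gamma}$. A missed label outside $B$ has $u>e^\eta\hat u$. ∎

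### A.2 Regression in High Dimension

Our regression examples are periodic, so we first show how to truncate them. Let $F\ge0$ have the same period in each coordinate, with a finite, positive integral over a period cell. Put $U(y)=\mathbb EF(y-Z)$, which is periodic with the same integral. Let $\mathbb P_F$ and $\mathbb P_U$ be the probability laws on a cell with densities proportional to $F$ and $U$.

**Lemma A.2.** *Let $0<t<t'$ and $\mathbb P_U(U<t')<\alpha$. Let $Q$ be a cube made of $L^d$ cells, $W=\int_QF$, and $f=F\mathbf 1_Q/W$. Then $Wu\le U$ everywhere, and $\mathbb P(Wu(\tilde Y)<t)\le\alpha$ for large $L$. In particular,*

$$M(\alpha,\gamma)\ge\mathbb P_F(U<e^{-\gamma}t).$$

*Proof.* Since $Wf\le F$, we have $Wu\le U$. Since also $\int_QU=W$,

$$\mathbb P(\tilde Y\in Q,\ U(\tilde Y)<t')\le\mathbb P_U(U<t').$$

On the part of $Q$ where $U\ge t'$ and $Wu<t$, we have $Wu\le\frac t{t'-t}(U-Wu)$. So $\tilde Y$ falls in that part with probability at most

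$$\frac t{t'-t}\cdot\frac1W\int_Q(U-Wu)=\frac t{t'-t}\,\mathbb P(\tilde Y\notin Q).$$

The cell containing $Y$ is uniform among the $L^d$ cells, and the law of $Z$ is fixed. Hence $\mathbb P(\tilde Y\notin Q)\to0$, which proves the second claim. For the last claim, use the threshold $t/W$ and note that $Y$, reduced modulo the period, has law $\mathbb P_F$. ∎

**Proof of Theorem 2(a).** We mix two clean laws that the noise makes nearly uniform. The first has almost no noisy density at typical clean draws from the second.

Choose $p,t,t'\in(0,1)$ with $m<p<e^{-\gamma}t$ and $t<t'$. For $\delta\in(0,1)$, put $A=\delta^{-3/2}$ and

$$\psi(v)=(1-p)e^{Av}+pe^{-\delta Av}.$$

Then $\psi(0)=1$, and $\psi(-\delta/2)\to p$ as $\delta\to0$. Fix $\delta$ with $\psi(-\delta/2)<e^{-\gamma}t$.

Let $d\ge2A$ and $\lambda=A/d$. The function $\varphi$ is real and continuous, equals $1$ at $0$, and vanishes at infinity. So $\varphi(\omega)=\lambda$ for some $\omega>0$. Write $\chi_i=\cos(\omega y_i)$ and $S=\frac1d\sum_i\chi_i$, and take

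$$F=(1-p)\prod_{i=1}^d(1+\chi_i)+p\prod_{i=1}^d(1-\delta\chi_i).\tag{1}$$

The noise acts independently on the coordinates and multiplies each $\chi_i$ by $\lambda$. Therefore

$$U=(1-p)\prod_i(1+\lambda\chi_i)+p\prod_i(1-\delta\lambda\chi_i).$$

Since $|\log(1+v)-v|\le v^2$ for $|v|\le1/2$, we have everywhere

$$|\log U-\log\psi(S)|\le A^2/d.\tag{2}$$

The law $\mathbb P_U$ is a mixture of two product laws. Under each, the $\chi_i$ are i.i.d. in $[-1,1]$ with mean $O(1/d)$. Choose $\kappa>0$ such that $\psi>(1+t')/2$ on $[-\kappa,\kappa]$. For large $d$, (2) and Hoeffding's inequality give

$$\mathbb P_U(U<t')\le\mathbb P_U(|S|>\kappa)\le2e^{-\kappa^2d/8}.$$

Under the second component of $\mathbb P_F$, which has weight $p$, the $\chi_i$ are i.i.d. with mean $-\delta/2$. There, $U\to\psi(-\delta/2)$ in probability. So $\mathbb P_F(U<e^{-\gamma}t)\ge p-o(1)$, and Lemma A.2 proves the first claim with $c=\kappa^2/16$. The limit follows from Theorem 1 and the monotonicity of $M_d$ in $\alpha$. ∎

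**Proof of Theorem 2(b).** Choose $\omega$ with $\varphi(\omega)\notin[0,\infty)$. This number has nonzero argument, so some power $\zeta=\varphi(\omega)^\ell\ne0$ has $\operatorname{Re}\zeta\le0$. Form $J=\lfloor d/\ell\rfloor$ disjoint blocks of $\ell$ coordinates, and let $\theta_j$ be $\omega$ times the sum of the coordinates in block $j$. Take

$$F=\prod_{j=1}^J\big(1+\tfrac12\cos\theta_j\big),\qquad\text{so that}\qquad U=\prod_{j=1}^Jh(\theta_j),\quad h(\theta)=1+\tfrac12\operatorname{Re}(\bar\zeta e^{i\theta}).$$

Under both $\mathbb P_F$ and $\mathbb P_U$, the variables $\log h(\theta_j)$ are i.i.d. and bounded. Under $\mathbb P_F$, their mean is at most $\mathbb E_F[h-1]=\operatorname{Re}\zeta/8\le0$. Under $\mathbb P_U$, their mean is $D=\frac1{2\pi}\int_0^{2\pi}h\log h$, which is positive because $h$ is nonconstant with average $1$. By Hoeffding's inequality, for some $c'>0$,

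$$\mathbb P_F(U\ge e^{DJ/4})\le e^{-c'J},\qquad\mathbb P_U(U<e^{3DJ/4})\le e^{-c'J}.$$

Apply Lemma A.2 with $t=e^{DJ/2}$, $t'=e^{3DJ/4}$ and $\gamma=DJ/4$, and take $c$ small enough. ∎

### A.3 Gaussian Noise in Fixed Dimension

For fixed $x$, a linear change of coordinates multiplies $u$ by a constant, which can be absorbed into the threshold. We therefore take $Z$ to be standard, with density $\nu$. Below, $c$ and $C$ denote positive constants that depend only on $d$.

**Proof of Theorem 3(a).** Fix $x$ in the first two steps. For a point $y$, let $\mathbb E_y$ denote expectation over a vector $V$ with density $f(y+v)\nu(v)/u(y)$. Then

$$u(y+z)=u(y)\,e^{-|z|^2/2}\,\mathbb E_ye^{z\cdot V}.\tag{3}$$

Define

$$H(y)=\mathbb E_ye^{|V|^2/4}=\frac{\int f(w)e^{-|w-y|^2/4}\,dw}{\int f(w)e^{-|w-y|^2/2}\,dw}\ge1.$$

*Step 1: $H$ has bounded mean at the clean label.* Partition $\mathbb R^d$ into unit cubes $Q$. For $y\in Q$, the denominator above is at least $e^{-d/2}\mathbb P(Y\in Q)$. Hence

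$$\mathbb EH(Y)\le e^{d/2}\int f(w)\sum_Qe^{-\operatorname{dist}(w,Q)^2/4}\,dw\le K,$$

where $K$ depends only on $d$.

*Step 2: $u$ stays low on a half-ball.* Put $R=R(y)=\sqrt{1+\log H(y)}\ge1$. From $|V|/R\le1+|V|^2/(4R^2)$ and Jensen's inequality,

$$\mathbb E_ye^{|V|/R}\le e\,H^{1/R^2}\le e^2.$$

Let $\theta=\sqrt\gamma/e$, and suppose $|z|\le\theta/R$ and $z\cdot\mathbb E_yV\le0$. Expanding the exponential gives

$$\mathbb E_ye^{z\cdot V}\le1+z\cdot\mathbb E_yV+\theta^2\,\mathbb E_ye^{|V|/R}\le1+\gamma.$$

By (3), $u(y+z)\le e^\gamma u(y)$. These points $z$ include a half-ball of radius $\theta/R\le1$, whose Gaussian measure is at least $c\gamma^{d/2}R^{-d}$.

*Step 3.* Let $E$ be the event that $Y$ is missed, that is, $u(Y\mid X)<e^{-\gamma}\hat t$. By Step 2,

$$\alpha\ge\mathbb P\big(u(\tilde Y\mid X)<\hat t\big)\ge c\gamma^{d/2}\,\mathbb E\big[\mathbf 1_ER(Y)^{-d}\big].$$

Suppose $\mathbb P(E)>m$. By Step 1 and Markov's inequality, $E\cap\{H(Y)\le2K/m\}$ has probability at least $m/2$. So

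$$\alpha\ge c\gamma^{d/2}\,\frac m2\,\big(1+\log(2K/m)\big)^{-d/2}.$$

For $m\le1/2$ and $c_d$ small enough, the right side exceeds $c_da$, a contradiction. ∎

**Proof of Theorem 3(b).** We place a small clean mass at the bottom of a steep valley of $U$. Let $R\ge6$ and $P=2R+2$, and use the cell $[-R-1,R+1]^d$. We use the following identity, valid for every even function $G\ge0$:

$$(G*\nu)(y)=e^{-|y|^2/2}\int\cosh(y\cdot w)\,G(w)\nu(w)\,dw.\tag{4}$$

*The valley.* Let $b$ be the $P$-periodic function on $\mathbb R$ that equals $\mathbf 1\{|y|\ge R\}$ on $[-R-1,R+1]$. Let $\beta$ be its convolution with the standard normal density, and put $\beta_0=\beta(0)$. By (4), $\beta(y)\ge\beta_0e^{-y^2/2}\cosh(Ry)$.

The ratio $\log\cosh(v)/v^2$ decreases for $v>0$, because $\tanh(v)/v$ does. So for $0<|y|\le R+1$,

$$\frac{\log\cosh(Ry)}{y^2}\ge\frac{R(R+1)-\log2}{(R+1)^2}\ge\frac23.$$

On this range, using the convexity of $\log\cosh$,

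$$\beta(y)\ge\beta_0\cosh(Ry)^{1/4}\ge\beta_0\cosh(Ry/4)\ge\beta_0(1+R^2y^2/32).\tag{5}$$

*The small mass.* Let $F_1$ be $P$-periodic and spread mass $\beta_0$ uniformly on a small ball centered at the origin of the cell. Put $U_1=F_1*\nu$. The $P$-periodization of the one-dimensional normal density is at most $(2\pi)^{-1/2}+1/P<1$, so $U_1(0)\le\beta_0$. By (4), $U_1(y)\ge U_1(0)-\beta_0|y|^2/2$.

Take $F(y)=\sum_ib(y_i)+F_1(y)$, so that $U(y)=\sum_i\beta(y_i)+U_1(y)$. By (5) and $R\ge6$, on the cell we have

$$d\beta_0\le U(0)\le(d+1)\beta_0,\qquad U(y)\ge U(0)+\beta_0R^2|y|^2/64.\tag{6}$$

The Lipschitz constant of $U$ is bounded independently of the radius of the ball. We may therefore choose the radius so that $U<e^\gamma U(0)$ on the ball.

*The two probabilities.* The ball has $\mathbb P_F$-probability

$$p(R)=\frac{\beta_0}{2dP^{d-1}+\beta_0}.$$

This is continuous in $R$ and tends to $0$. So every $m\le m_d:=\min\{p(6),1/2\}$ equals $p(R)$ for some $R\ge6$. Since $\beta_0\ge(2\pi)^{-1/2}e^{-(R+1)^2/2}$, we have $\log(1/m)\le CR^2$.

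Put $t=e^{2\gamma}U(0)$ and $t'=e^{3\gamma}U(0)$. Then $\mathbb P_F(U<e^{-\gamma}t)\ge m$. By (6) and $\gamma\le1$, the part of the cell where $U<t'$ lies in a ball of radius $C\sqrt\gamma/R$, and $t'\le C\beta_0$. Thus

$$\mathbb P_U(U<t')\le Cm(\gamma/R^2)^{d/2}<C_da$$

for $C_d$ large enough. Lemma A.2 completes the proof. ∎

### A.4 Zero Coverage

**Proof of Theorem 4.** *Step 1: a target shape.* Choose an integer $N>2/\alpha$, and put

$$G(\theta)=\frac{1-\cos N\theta}{\cos(\pi/N)-\cos(\theta-\pi/N)}.$$

The numerator has double zeros at the $N$ nodes $2\pi j/N$. The denominator has simple zeros at the nodes $0$ and $2\pi/N$, and no others. Dividing them as Laurent polynomials in $e^{i\theta}$ shows that $G$ is a real trigonometric polynomial of degree $N-1$ that vanishes at every node. It is negative on $(0,2\pi/N)$ and positive at all other points except the nodes.

Choose $\kappa>0$ such that $\{G<4\kappa\}$ occupies at most a fraction $2/N$ of the circle. Choose a smooth $b\ge0$ with period $2\pi/N$, average $1$, and support inside $\{G<\kappa\}$. Its Fourier coefficients satisfy $\hat b(j)=0$ for $0<|j|<N$.

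*Step 2: producing the shape.* The operator $T_\omega h(\theta)=\mathbb Eh(\theta-\omega Z)$ multiplies $\hat h(j)$ by $\varphi(-j\omega)$. Write $\|h\|_A=\sum_j|\hat h(j)|$. This norm is submultiplicative and dominates the supremum norm.

Consider the linear map that sends a real trigonometric polynomial $q$ of degree less than $N$ to the part of $bq$ of degree less than $N$. It is injective, because $\int bq^2>0$ for $q\ne0$, and hence invertible. So, with $\varepsilon=|\varphi((N-1)\omega)|$, there is such a polynomial $q_\omega$ with

$$\widehat{bq_\omega}(j)=\varepsilon\,\hat G(j)/\varphi(-j\omega),\qquad|j|<N.$$

The right side has modulus at most $|\hat G(j)|$. Therefore $\|q_\omega\|_A\le K$ for a constant $K$ independent of $\omega$.

Put $F=b\,(1+q_\omega/(2K))\ge b/2$ and $\tau=\varepsilon/(2K)$. The part of $T_\omega F$ of degree less than $N$ is exactly $1+\tau G$. The remaining part is bounded by $|\varphi(N\omega)|\,\|F\|_A$. Hence

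$$U:=T_\omega F=1+\tau(G+\Delta),\qquad\|\Delta\|_\infty\le3K\|b\|_A\,\frac{|\varphi(N\omega)|}{|\varphi((N-1)\omega)|}.$$

The last ratio has infimum $0$ over $\omega>0$. Otherwise, iterating it would give a polynomial lower bound for $|\varphi|$ along a geometric sequence. Fix $\omega$ with $\|\Delta\|_\infty\le\kappa$.

*Step 3: truncation.* Put $t=1+2\kappa\tau$ and $t'=1+3\kappa\tau$. Then $U<t$ on the support of $F$, and $\{U<t'\}\subset\{G<4\kappa\}$. The average of $U$ over a sublevel set is at most its overall average, so $\mathbb P_U(U<t')\le2/N<\alpha$.

Apply Lemma A.2 to $y\mapsto F(\omega y)$, placing the cell endpoints inside an arc on which $b$ vanishes. The resulting $f$ is smooth and compactly supported. On its support $Wu\le U<t$, while $\mathbb P(Wu(\tilde Y)\ge t)\ge1-\alpha$. The required threshold is $t/W$. ∎

### A.5 Classification

**Proof of Proposition 1.** Theorem 1 gives the upper bound. For the lower bound, fix $m$ with $\alpha<m<m^*$ and put $q=1-\alpha/m$. Then $mq^2=(m-\alpha)^2/m<s$, so we can choose $\beta>q^2$ with $m\beta<s$.

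Take two classes $1$ and $2$, a group $G$ of $N$ further classes, and a group $H$ of $N^2$ further classes. Put

$$\eta=N^{-1/2},\qquad q'=1-q-\beta/N,\qquad A=N-q-1+\eta,\qquad B=N^2-q'.$$

Define a symmetric matrix $T$ by the following entries, for $g,g'\in G$ and $h,h'\in H$, with all other entries zero:

$$T_{11}=\frac\beta N,\quad T_{1g}=\frac qN,\quad T_{1h}=\frac{q'}{N^2},\quad T_{22}=\eta,\quad T_{2g}=\frac{1-\eta}N,\quad T_{gg'}=\frac A{N^2},\quad T_{hh'}=\frac B{N^4}.$$

Each row sums to $1$, and for large $N$ all entries are nonnegative. For a vector $v$ with group averages $v_G$ and $v_H$,

$$v^\top Tv=\tfrac\beta Nv_1^2+\eta v_2^2+2(1-\eta)v_2v_G+2qv_1v_G+Av_G^2+2q'v_1v_H+Bv_H^2.$$

Minimizing successively over $v_2$, $v_G$ and $v_H$ leaves

$$v_1^2\Big[\frac\beta N-\frac{q^2}{A-(1-\eta)^2/\eta}-\frac{q'^2}B\Big].$$

Multiplied by $N$, the bracket tends to $\beta-q^2>0$. So $T$ is positive semidefinite for large $N$.

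Let $Y=1$ with probability $m$ and $Y=2$ otherwise. On $G$, the noisy probability is

$$t=\frac{mq+(1-m)(1-\eta)}N=\frac{1-\alpha-o(1)}N.$$

For large $N$, we have $u(2)=(1-m)\eta>t$, $u(h)=mq'/N^2<t$, and $u(1)=m\beta/N<e^{-\gamma}t$. Hence

$$\mathbb P(u(\tilde Y)<t)=m(\beta/N+q')=\alpha,\qquad\mathbb P(u(Y)<e^{-\gamma}t)=m.$$

Let $m\uparrow m^*$. ∎

**Proof of Proposition 2.** The confusion matrix is a tensor power of a symmetric matrix with eigenvalues $1$ and $1-2\epsilon$, so Theorem 1 gives the upper bound. Appending an independent uniform bit shows that $M_d$ is non-decreasing in $d$, so the limit exists.

For the lower bound, take $0<p<e^{-\gamma}t$ with $t<1$. Define $A$ and $\psi$ as in the proof of Theorem 2(a), with $\delta$ small enough that $\psi(-\delta)<e^{-\gamma}t$. Put $\lambda=(1-2\epsilon)^\ell$, $J=\lceil A/\lambda\rceil$ and $d=J\ell$. Let $\chi_j\in\{\pm1\}$ be the parity of the $j$-th block of $\ell$ bits, and let $S$ be the average of the $\chi_j$. Define $F$ by (1), with products over the $J$ blocks, and take $f=2^{-d}F$.

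The noise multiplies each $\chi_j$ by $\lambda$. As $\ell\to\infty$, we have $J\lambda\to A$ and $J\lambda^2\to0$, so $2^du-\psi(S)\to0$ uniformly. Under the noisy law, $S\to0$ in probability. Under the second component of the clean law, $S\to-\delta$ in probability. Therefore

$$\mathbb P(2^du(\tilde Y)<t)\to0,\qquad\liminf_{\ell\to\infty}\mathbb P(2^du(Y)<e^{-\gamma}t)\ge p.$$

Since $p$ can be taken arbitrarily close to $e^{-\gamma}$, the claim follows. ∎
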